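# Nearly Tight Integrality Gaps for the Single-Row Layout Relaxation with Triangle Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the worst-case quality of semidefinite programming (SDP) bounds for the single-row facility layout problem with nonnegative weights. Anjos and Vannelli found that their relaxation with triangle inequalities was exact on every instance they reported, and showed that it implies many pentagonal and hexagonal inequalities. First, we give a closed formula that turns any metric of negative type into a feasible matrix for this relaxation. We use it to transfer SDP integrality gaps from uniform sparsest cut to layout instances of polynomial size, losing only a constant factor. Building on a recent sparsest cut construction of OpenAI, we obtain, for infinitely many $n$, instances with $n$ facilities of unit length and gap $\Omega(\sqrt{\log n}/(\log\log n)^3)$. Adding every valid inequality on at most $m$ facilities lowers this bound by a factor of only $O(m^3)$. In particular, it survives the addition of all pentagonal and hexagonal inequalities. An upper bound of $O(\sqrt{\log n})$, valid for arbitrary lengths, shows that the exponent $1/2$ is exact. Without the triangle inequalities, we exhibit trees with two facility lengths and gap $\Omega(n/\log^2 n)$.

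**Key words:** Single-Row Facility Layout, Linear Arrangement, Semidefinite Optimization, Integrality Gap, Metrics of Negative Type.

## 1 Introduction

In the single-row facility layout problem (SRFLP), introduced by Simmons [18], we are given $n$ facilities with lengths $\ell_i>0$ and pairwise weights $c_{ij}$. The facilities must be placed side by side so that the weighted sum of the distances between their centers is smallest. We assume throughout that the weights are nonnegative and not all zero. The case of unit lengths is the minimum linear arrangement problem.

Anjos, Kennings and Vannelli [3] proposed a semidefinite programming (SDP) relaxation $\mathcal X_n$ whose matrix variable is indexed by pairs of facilities. Anjos and Vannelli [4] added the triangle inequalities of the cut polytope to obtain a relaxation $\mathcal X_n^\triangle$, and proved that it implies certain pentagonal and hexagonal inequalities. This relaxation closed the gap on all of their instances, which have up to 30 facilities. Hungerländer and Rendl [10] later took the approach to larger instances. These results raise two questions. Is the bound from $\mathcal X_n^\triangle$ always within a constant factor of the optimum? If not, do the remaining pentagonal and hexagonal inequalities, or other inequalities of bounded size, make it so?

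The closest earlier lower bounds concern relaxations with one vector per vertex. For linear arrangement, the relaxation of Charikar, Hajiaghayi, Karloff and Rao [6] and Feige and Lee [9] has gap $\Omega(\log\log n)$. This was shown by Devanur, Khot, Saket and Vishnoi [7], using their construction for uniform sparsest cut. The sparsest cut bound was raised to $\exp(\Omega(\sqrt{\log\log n}))$ by Kane and Meka [12], and to $\Omega(\sqrt{\log n}/(\log\log n)^3)$ in a recent preprint of OpenAI [15]. None of these results supplies a point of $\mathcal X_n^\triangle$. Such a point consists of one vector per *pair* of facilities, subject to $\binom n3$ equations and $\Theta(n^6)$ inequalities. We know of no published superconstant lower bound on the gap of $\mathcal X_n^\triangle$.

We answer both questions in the negative. Let $\mathcal X_n^{(m)}$ be obtained from $\mathcal X_n^\triangle$ by adding all valid linear inequalities that involve at most $m$ facilities. For infinitely many $n$ we find an instance with unit lengths on which, for every $m\ge2$, the gap of $\mathcal X_n^{(m)}$ is

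$$\Omega\!\left(\frac{\sqrt{\log n}}{m^3(\log\log n)^3}\right).$$

This bound uses the construction in [15], whose relevant properties we state but do not reprove. The unboundedness of the gap of $\mathcal X_n^\triangle$ does not depend on [15]. In the other direction, Janfaza and Qaempanah [11] recently gave an $O(\sqrt{\log n})$-approximation algorithm for linear arrangement. We adapt their approach to show that $\mathcal X_n^\triangle$ has gap $O(\sqrt{\log n})$ for arbitrary lengths. Hence, along our sequence of sizes, inequalities on a bounded number of facilities improve the worst-case gap by at most a factor $O((\log\log n)^3)$.

Section 2 defines the relaxations. Section 3 contains our main tool, an explicit map from distances on the facilities to matrices indexed by pairs. Section 4 proves the lower bounds, and Section 5 proves the upper bound.

## 2 The SDP Relaxations of the SRFLP

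Given a layout, let $R_{ij}=1$ if $i$ lies to the right of $j$, and $R_{ij}=-1$ otherwise. The corresponding *layout matrix* has entries $X_{ij,kl}=R_{ij}R_{kl}$ for $i<j$ and $k<l$. We extend every symmetric matrix with these indices to ordered pairs of distinct facilities by the rule $X_{ji,kl}=X_{ij,lk}=-X_{ij,kl}$. The reverse of an ordered pair $p$ is denoted by $\bar p$. Put

$$\Delta(p,q):=\frac{1-X_{p,q}}2,\qquad b_{ikj}:=\Delta(ki,kj).$$

For a layout matrix, $b_{ikj}$ equals 1 if $k$ lies between $i$ and $j$, and 0 otherwise. The objective function is therefore

$$z(X):=\sum_{i<j}c_{ij}D_{ij},\qquad\text{where}\quad D_{ij}:=\frac{\ell_i+\ell_j}2+\sum_{k\ne i,j}\ell_k\,b_{ikj}.$$

The transitivity equation $X_{ij,jk}-X_{ij,ik}-X_{ik,jk}=-1$ of [3, 4] becomes

$$b_{ijk}+b_{jik}+b_{ikj}=1.\tag{1}$$

We consider three relaxations.

- $\mathcal X_n$ consists of the positive semidefinite matrices with unit diagonal that satisfy (1) for all triples. For these matrices, $0\le\Delta\le1$.
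- $\mathcal X_n^\triangle$ consists of the $X\in\mathcal X_n$ that satisfy all the triangle inequalities. With our sign rule, these say exactly that $\Delta$ is a semimetric on the ordered pairs.
- $\mathcal X_n^{(m)}$, for $m\ge2$, consists of the $X\in\mathcal X_n^\triangle$ with the following property. For every set $U$ of at most $m$ facilities, the principal submatrix indexed by the pairs in $U$ is a convex combination of layout matrices of $U$.

Every layout of $U$ extends to a layout of all the facilities, so $\mathcal X_n^{(m)}$ satisfies every valid linear inequality on at most $m$ facilities. Pentagonal and hexagonal inequalities involve five and six pairs, so all of them hold on $\mathcal X_n^{(12)}$.

Let $\mathrm{OPT}$ be the cost of an optimal layout. The *gap* of a relaxation $\mathcal X$ on an instance is $\mathrm{OPT}/\min_{X\in\mathcal X}z(X)$.

We also need some terminology for finite semimetrics, for which we refer to [8]. The *cut semimetric* $\delta_S$ equals 1 on pairs with exactly one element in $S$, and 0 on the others. A semimetric is $\ell_1$ if it is a nonnegative combination of cut semimetrics. It is *$m$-locally $\ell_1$* if its restriction to every set of at most $m$ points is $\ell_1$. It is *of negative type* if it has the form $d_{ij}=\|u_i-u_j\|^2$ for Euclidean vectors $u_i$. Euclidean distances are $\ell_1$, and $\ell_1$ semimetrics are of negative type.

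## 3 From Distances to Feasible Matrices

Let $d$ be a symmetric $n\times n$ matrix with zero diagonal and positive off-diagonal entries. Define

$$X^d_{ij,kl}:=\frac{d_{il}+d_{jk}-d_{ik}-d_{jl}}{d_{il}+d_{jk}+d_{ik}+d_{jl}}.\tag{2}$$

The denominator is positive because $k\ne l$. The matrix $X^d$ is symmetric, has unit diagonal, and obeys the sign rule. Its betweenness values are

$$b_{ikj}=\frac{d_{ij}}{d_{ij}+d_{ik}+d_{jk}},\tag{3}$$

so (1) holds for every $d$. We now show that each of the other constraints on $X^d$ follows from the analogous constraint on $d$.

**Lemma 1** *If $d_{ij}=\|u_i-u_j\|^2$ for distinct vectors $u_1,\dots,u_n$, then $X^d\succeq0$.*

**Proof:** For $p=ij$, put $a_p=2\|u_i\|^2+2\|u_j\|^2$ and $w_p=u_i+u_j$. With $q=kl$, the numerator of (2) equals $2\langle u_i-u_j,u_k-u_l\rangle$, and the denominator equals $a_p+a_q-2\langle w_p,w_q\rangle$. Hence

$$X^d_{p,q}=\int_0^\infty 2\langle u_i-u_j,u_k-u_l\rangle\cdot e^{-ta_p}e^{-ta_q}\cdot e^{2t\langle w_p,w_q\rangle}\,dt.$$

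The first two factors are Gram matrices. The third is positive semidefinite by the exponential series and the Schur product theorem, as in Schoenberg's theory [17]. The entrywise product of the three factors is thus positive semidefinite, and so is its integral. ∎

The next argument resembles the standard one for the Steinhaus transform of a metric, see [8].

**Lemma 2** *If $d$ is a metric, then $X^d$ satisfies all the triangle inequalities.*

**Proof:** The function $\rho(ij,kl):=d_{ik}+d_{jl}$ is a metric on ordered pairs, and $\rho(\bar p,\bar q)=\rho(p,q)$. By (2),

$$\Delta(p,q)=\frac{\rho(p,q)}{\rho(p,q)+\rho(p,\bar q)}.$$

Let $p,q,s$ be distinct ordered pairs, and put $A=\rho(p,q)$, $B=\rho(q,s)$ and $C=\rho(p,\bar s)$. The triangle inequality for $\rho$ gives

$$\rho(p,s)\le A+B,\qquad \rho(p,\bar q)\le B+C,\qquad \rho(q,\bar s)\le A+C.$$

Using the first of these and then the other two,

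$$\Delta(p,s)\le\frac{A+B}{A+B+C}\le\frac{A}{A+\rho(p,\bar q)}+\frac{B}{B+\rho(q,\bar s)}=\Delta(p,q)+\Delta(q,s).\qquad∎$$

The third lemma explains formula (2). It is the correlation matrix of a random reflected Gray code order.

**Lemma 3** *If $d$ is $\ell_1$, then $X^d$ is a convex combination of layout matrices.*

**Proof:** Scaling $d$ does not change $X^d$, so we may assume that $d=\sum_S\lambda_S\delta_S$ with $\lambda_S\ge0$ and $\sum_S\lambda_S=1$. Choose $S$ with probability $\lambda_S$, and let $x\in\{\pm1\}^n$ be its $\pm1$ incidence vector multiplied by a uniform random sign. Then $\mathbb E[x_ix_j]=1-2d_{ij}$.

Let $x^1=x,x^2,x^3,\dots$ be independent vectors with this distribution. Assign to facility $i$ the sequence

$$(x_i^1,\ x_i^1x_i^2,\ x_i^1x_i^2x_i^3,\ \dots).$$

These sequences are almost surely distinct, because $d_{ij}>0$ for $i\neq j$. Let $R$ describe the layout that lists them in increasing lexicographic order. Let $R'$ be obtained in the same way from $x^2,x^3,\dots$. Negating two sequences reverses their order, and so

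$$R_{ij}=\frac{x_i-x_j}2+\frac{x_i+x_j}2\,R'_{ij}.$$

Here $R'$ is independent of $x$ and has the same distribution as $R$. Its mean is zero, since replacing $x$ by $-x$ negates $R$. Therefore $M:=\mathbb E[R_{ij}R_{kl}]$ satisfies

$$M=\tfrac12(d_{il}+d_{jk}-d_{ik}-d_{jl})+\Bigl(1-\tfrac12(d_{il}+d_{jk}+d_{ik}+d_{jl})\Bigr)M.$$

Solving for $M$ gives (2). ∎

The principal submatrix of $X^d$ on the pairs in a set $U$ depends only on the restriction of $d$ to $U$. The three lemmata therefore give the following theorem.

**Theorem 1** *Let $d$ have zero diagonal and positive off-diagonal entries.*

1. *If $d$ is a matrix of squared Euclidean distances, then $X^d\in\mathcal X_n$.*
2. *If $d$ is a metric of negative type, then $X^d\in\mathcal X_n^\triangle$.*
3. *If $d$ is a metric of negative type and is $m$-locally $\ell_1$, then $X^d\in\mathcal X_n^{(m)}$.*

## 4 Lower Bounds on the Integrality Gaps

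We write $y_i$ for the position of the center of facility $i$ in a layout. Suppose that $s$ and $s'$ are drawn independently and uniformly from a set of $Q\ge2$ facilities of unit length. The centers of these facilities are at least 1 apart, so every layout satisfies

$$\mathbb E|y_s-y_{s'}|\ge\frac{Q^2-1}{3Q}\ge\frac Q4.\tag{4}$$

### 4.1 The Relaxation $\mathcal X_n$

We begin with an explicit example, which shows how much is lost when the triangle inequalities are omitted.

Take a complete binary tree with $2^H$ leaves, where $H\ge1$. For $0\le t<H$, replace each edge that has $2^t$ leaves below it by a path of $2^t$ edges, each of weight $2^{t-H}$. We call this path a *branch of order $t$*. The branches of each order contain $2^H$ edges in total, so the new tree has $n=H2^H+1$ vertices. These vertices are the facilities. The leaves have length 1, the other vertices have length $n^{-2}$, and nonadjacent pairs have weight zero.

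**Theorem 2** *On this instance, the gap of $\mathcal X_n$ is at least $(n-1)/(32\log_2^2n)$.*

**Proof:** The weight of an edge is the probability that it lies on the path from the root to a uniformly random leaf $s$. By (4), the cost of every layout is therefore at least

$$\mathbb E|y_s-y_{\mathrm{root}}|\ge\tfrac12\,\mathbb E|y_s-y_{s'}|\ge 2^H/8.$$

Embed the tree in Euclidean space so that each edge has length 1 and the branches are straight segments in mutually orthogonal directions. Let $d$ be the squared distance. Then $X^d\in\mathcal X_n$ by Theorem 1. Moreover, $d_{is}\ge4^u$ whenever the path from $i$ to $s$ contains a whole branch of order $u$.

Let $ij$ be an edge of a branch $B$ of order $t$, so that $d_{ij}=1$. We use (3) to bound the contribution of the leaves to $D_{ij}$.

*Leaves below $B$.* If $t\ge1$, each of these $2^t$ leaves is reached from both $i$ and $j$ through a whole branch of order $t-1$. Together they contribute at most $2^t/(2\cdot4^{t-1})=2^{1-t}$. If $t=0$, the only such leaf is an end of the edge, and it contributes $1/2\le2^{1-t}$.

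*Other leaves.* Each of these is reached through the whole sibling branch of $B$ or of an ancestor of $B$. There is one such sibling of each order $u$ with $t\le u<H$, and it has $2^u$ leaves below it. These leaves contribute at most $\sum_{u\ge t}2^u/(2\cdot4^u)=2^{-t}$.

The edges of order $t$ have total weight $2^t$, so the leaves contribute at most $3H$ to $z(X^d)$. The short facilities add at most $1/n$ to each $D_{ij}$, and the total weight is less than $n$. Thus $z(X^d)\le3H+1\le4H$. The gap is at least $2^H/(32H)=(n-1)/(32H^2)$, and $H\le\log_2n$. ∎

### 4.2 The Relaxation $\mathcal X_n^\triangle$

Let $w_{ij}\ge0$ be the capacities of a connected graph on $[N]=\{1,\dots,N\}$, where $N\ge2$. For a nonzero semimetric $d$ on $[N]$, put

$$\phi(w):=\min_{\emptyset\ne S\subsetneq[N]}\frac{\sum_{i\in S,\,j\notin S}w_{ij}}{|S|(N-|S|)},\qquad \alpha(w,d):=\phi(w)\,\frac{\sum_{i<j}d_{ij}}{\sum_{i<j}w_{ij}d_{ij}}.$$

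Computing $\phi(w)$ is the uniform sparsest cut problem. The maximum of $\alpha(w,d)$ over the semimetrics of negative type is the integrality gap of its Goemans–Linial relaxation.

We associate with $w$ an SRFLP instance $I(w)$ with $n=N^4$ facilities of unit length. First scale $w$ so that $\phi(w)=2/N^2$, which does not change $\alpha(w,d)$. The instance has $N$ *hubs* $1,\dots,N$, with weights $c_{ij}=\min\{w_{ij},1/2\}$ between them. Each hub has $N^3-1$ *satellites*, so there are $Q=N^4-N$ satellites in all. Each satellite is joined to its hub with weight $2/Q$. All other weights are zero.

In the next two proofs, $x$ and $x'$ are independent uniformly random hubs.

**Lemma 4** *Every function $f:[N]\to\mathbb R$ satisfies*

$$\mathbb E|f(x)-f(x')|\le\sum_{i<j\le N}c_{ij}|f(i)-f(j)|.\tag{5}$$

*Consequently, $I(w)$ has $\mathrm{OPT}\ge Q/4$.*

**Proof:** Suppose first that $f$ is the indicator of a set $S$. The left side of (5) is then $2|S|(N-|S|)/N^2$. This is at most $\sum_{i\in S,j\notin S}w_{ij}$ and also at most $1/2$. So (5) holds whether or not a capacity across the cut has been truncated. Integrating over level sets gives (5) for every $f$.

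Now let $s,s'$ be independent uniformly random satellites, with hubs $x,x'$. For any layout, (4) gives

$$Q/4\le\mathbb E|y_s-y_{s'}|\le2\,\mathbb E|y_s-y_x|+\mathbb E|y_x-y_{x'}|.$$

The first term on the right is the cost of the satellite edges. By (5), the second is at most the cost of the edges between hubs. ∎

**Lemma 5** *Let $d$ be a nonzero semimetric of negative type on $[N]$. Then there is an $X\in\mathcal X_n^\triangle$ whose value for $I(w)$ satisfies $z(X)\le20Q/\alpha(w,d)$. If $d$ is $m$-locally $\ell_1$, then $X\in\mathcal X_n^{(m)}$.*

**Proof:** Put $\varepsilon=1/\alpha(w,d)$, and scale $d$ so that $\mathbb E\,d_{xx'}=1$. Then

$$\sum_{i<j\le N}c_{ij}d_{ij}\le\sum_{i<j\le N}w_{ij}d_{ij}=\varepsilon.$$

We first show that few hubs are close to any given hub $i$. Let $f(j)=d_{ij}$. The triangle inequality gives $\mathbb Ef\ge1/2$ and $|f(j)-f(k)|\le d_{jk}$. By (5),

$$\mathbb E|f(x)-\mathbb Ef|\le\mathbb E|f(x)-f(x')|\le\varepsilon.$$

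Markov's inequality now yields $\Pr[d_{ix}\le1/4]\le4\varepsilon$. Since $d_{ii}=0$, we conclude that

$$1\le4\varepsilon N\qquad\text{and}\qquad\mathbb E\,\frac1{\varepsilon+d_{ix}}\le4+\frac{4\varepsilon}{\varepsilon}=8.\tag{6}$$

Next we extend $d$ to all the facilities. Let $\hat a$ be the hub of facility $a$, where $\hat a=a$ if $a$ is a hub. Put $r_a=\varepsilon$ for satellites and $r_a=\varepsilon/N^2$ for hubs, and define

$$\tilde d_{aa'}:=d_{\hat a\hat a'}+r_a+r_{a'}\quad(a\ne a'),\qquad\tilde d_{aa}:=0.$$

Thus $\tilde d$ is obtained from $d$ by duplicating points and adding the $\ell_1$ metric $\sum_ar_a\delta_{\{a\}}$. It is therefore a metric of negative type, and it is $m$-locally $\ell_1$ if $d$ is. By Theorem 1, the matrix $X:=X^{\tilde d}$ has the required feasibility properties.

It remains to bound $z(X)$. Let $i$ be a hub and let $a\ne i$ be any facility. For a satellite $s\ne a$, equation (3) and the triangle inequality give

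$$b_{isa}\le\frac{\tilde d_{ia}}{2\tilde d_{is}}\le\frac{\tilde d_{ia}}{2(\varepsilon+d_{i\hat s})}.$$

By (6), the satellites $s\neq a$ contribute at most $4Q\tilde d_{ia}$ to $D_{ia}$. The other hubs and the two half-lengths contribute at most $N$. Hence $D_{ia}\le N+4Q\tilde d_{ia}$. Every pair of positive weight contains a hub, so

$$z(X)\le N\sum_{a<a'}c_{aa'}+4Q\sum_{a<a'}c_{aa'}\tilde d_{aa'}.$$

The weights between hubs sum to at most $N(N-1)/4$, and the satellite weights sum to 2. Using (6) and $N\ge2$, we get

$$N\sum_{a<a'}c_{aa'}\le4\varepsilon N^2\Bigl(\frac{N(N-1)}4+2\Bigr)=\varepsilon\,(N^4-N^3+8N^2)\le4\varepsilon Q$$

and

$$\sum_{a<a'}c_{aa'}\tilde d_{aa'}\le\varepsilon+\frac{N^2}4\cdot\frac{2\varepsilon}{N^2}+2\Bigl(\varepsilon+\frac{\varepsilon}{N^2}\Bigr)\le4\varepsilon.$$

Therefore $z(X)\le20\varepsilon Q$. ∎

Combining Lemmata 4 and 5, we obtain the transfer theorem.

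**Theorem 3** *For every nonzero semimetric $d$ of negative type on $[N]$, the gap of $\mathcal X_n^\triangle$ on $I(w)$ is at least $\alpha(w,d)/80$. If $d$ is $m$-locally $\ell_1$, the same bound holds for $\mathcal X_n^{(m)}$.*

Kane and Meka [12, Theorem 1.3] proved that the Goemans–Linial gap for uniform sparsest cut reaches $\exp(\Omega(\sqrt{\log\log N}))$. So Theorem 3 already shows that the gap of $\mathcal X_n^\triangle$ is unbounded, even for unit lengths.

### 4.3 The Relaxations $\mathcal X_n^{(m)}$

Locally $\ell_1$ semimetrics of negative type with large sparsest cut gaps were constructed by Khot and Saket [13] and by Raghavendra and Steurer [16], see also [12]. To reach the exponent $1/2$, we start instead from the construction in [15].

Call $\gamma$ a *chart distance* on a finite set $V$ if $V$ is partitioned into subsets, called charts, such that $\gamma$ is an $\ell_1$ semimetric on each chart and equals $\infty$ between different charts. For $r>0$, put

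$$h_{\gamma,r}(i,j):=\int_0^r\bigl(1-e^{-\gamma(i,j)/s}\bigr)\,ds.$$

**Theorem 4** [15] *There is a constant $c_0>0$ such that, for infinitely many $N$, there are capacities $w$ of a connected graph on $[N]$ and a semimetric $d$ of negative type with*

$$\alpha(w,d)\ge c_0\frac{\sqrt{\log N}}{(\log\log N)^3}.$$

*Moreover, $d_{ij}=\|P_i-P_j\|^2+8h_{\gamma,r}(i,j)$, where $\gamma$ is a chart distance, $r>0$, and the Euclidean vectors $P_i$ have these two properties:*

(a) *$|\langle P_i-P_j,P_k-P_j\rangle|\le\gamma(i,j)$ for all $i,j,k$;*

(b) *there are Euclidean vectors $\theta_i$ such that $\bigl|\,\|P_i-P_j\|^2-\|\theta_i-\theta_j\|\,\bigr|\le r$ for all $i,j$.*

The first assertion is the main theorem of [15], and the second describes the semimetric used to prove it. Properties (a) and (b) come from the lemma "Two angle estimates" in Section 3 of [15], after rescaling the parameters $\theta_i$. The formula for $d$ comes from the lemma "Triangle repair" and its application in Section 4 of [15]. The final instance there is obtained by duplicating points, which preserves all of these properties.

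In [15], the term $8h_{\gamma,r}$ serves to enforce the triangle inequalities. We show that a larger multiple enforces every $\ell_1$ constraint on $m$ points. The first step is a quantitative form of the familiar fact that the uniform metric is interior to the cut cone. For a partition $\Pi$, let $\mathbf 1_\Pi(i,j)$ equal 1 if $i$ and $j$ lie in different blocks, and 0 otherwise.

**Lemma 6** *Let $\Pi$ have at most $m$ blocks. Let $E(i,j)$ be a symmetric function that depends only on the blocks of $i$ and $j$, vanishes when these blocks coincide, and satisfies $|E|\le\eta$. Then $M\mathbf 1_\Pi+E$ is $\ell_1$ for every $M\ge2m\eta$.*

**Proof:** For distinct blocks $A,B$, put $\mu_{AB}=\eta-E(A,B)\in[0,2\eta]$. Evaluating both sides on a pair of blocks shows that

$$M\mathbf 1_\Pi+E=\frac12\sum_A\Bigl(M+\eta-\sum_{B\ne A}\mu_{AB}\Bigr)\delta_A+\frac12\sum_{\{A,B\}}\mu_{AB}\,\delta_{A\cup B}.$$

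All the coefficients are nonnegative. ∎

**Lemma 7** *Let $\gamma$ be a chart distance on $V$, let $r>0$, and put $h=h_{\gamma,r}$. Let $g$ be a symmetric function on $V\times V$ with zero diagonal. Suppose that*

$$|g(i,k)-g(j,k)|\le2\gamma(i,j)\quad\text{for all }i,j,k,\tag{7}$$

*and that $|g-g^*|\le r$ for some $\ell_1$ semimetric $g^*$. Then $h$ is $\ell_1$, and $g+128m^3h$ is $\ell_1$ on every set of at most $m$ points.*

**Proof:** We write $h$ as an average over chains of partitions, and then decompose $g$ along each chain.

*Step 1: a random chain of partitions.* Let $U\subseteq V$. On the part of $U$ in each chart, write $\gamma=\sum_S\lambda_S\delta_S$, where $S$ ranges over subsets of that part. Give each such $S$ an independent Poisson clock of rate $\lambda_S$. Start at time 0 from the partition of $U$ into charts. Whenever the clock of $S$ rings, split every block along $S$.

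Let $\Pi(\tau)$ be the partition at time $\tau>0$. It separates $i$ and $j$ with probability $1-e^{-\tau\gamma(i,j)}$. The substitution $s=1/\tau$ shows that, on $U$,

$$h=\mathbb E\int_{1/r}^\infty\mathbf 1_{\Pi(\tau)}\,\frac{d\tau}{\tau^2}.\tag{8}$$

Each $\mathbf 1_\Pi$ is $\ell_1$, so the choice $U=V$ proves that $h$ is $\ell_1$. From now on, let $|U|\le m$.

The process $\Pi(\tau)$ is a Markov chain. It visits successively finer partitions $\Pi_0,\dots,\Pi_T$, where $T\le m-1$. It leaves $\Pi_t$ at rate $\Lambda_t$, the sum of $\lambda_S$ over the sets $S$ that split some block of $\Pi_t$. Thus $\Lambda_0\ge\dots\ge\Lambda_{T-1}>\Lambda_T=0$, and

$$\gamma(i,j)\le\Lambda_t\quad\text{whenever $i$ and $j$ share a block of }\Pi_t.\tag{9}$$

*Step 2: the weight of each partition.* Condition on the sequence $\Pi_0,\dots,\Pi_T$. The holding times are then $\xi_t/\Lambda_t$, where the $\xi_t$ are independent exponential variables of mean 1. The last holding time is infinite. Let $a_t$ be the conditional expectation of the integral of $\tau^{-2}$ over $\{\tau\ge1/r:\Pi(\tau)=\Pi_t\}$. By (8),

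$$h=\mathbb E\sum_{t=0}^Ta_t\mathbf 1_{\Pi_t}.\tag{10}$$

Let $t_0$ be the first index with $\Lambda_{t_0}\le r$. Put $\eta_{t_0}=r$, and put $\eta_t=\Lambda_{t-1}$ for $t_0<t\le T$. For $t_0\le t\le T$ we then have

$$0<\eta_t\le r,\qquad\Lambda_t\le\eta_t,\qquad\eta_t\le\Lambda_u\ \text{ for all }u<t.$$

The chain therefore enters $\Pi_t$ at a time $\tau_t\le\Gamma/\eta_t$, where $\Gamma=\xi_0+\dots+\xi_{t-1}$. If $\xi_t>2$, it stays in $\Pi_t$ throughout the interval $[\tau_t+1/\eta_t,\ \tau_t+2/\eta_t]$. This interval lies in $[1/r,\infty)$, and the integral of $\tau^{-2}$ over it is at least $\eta_t/((\Gamma+1)(\Gamma+2))$.

The event $\xi_t>2$ has probability $e^{-2}$ and is independent of $\Gamma$. Since $\mathbb E\Gamma=t\le m-1$, Jensen's inequality gives

$$a_t\ge\frac{e^{-2}\eta_t}{m(m+1)}\ge\frac{\eta_t}{16m^2}\qquad(t_0\le t\le T).\tag{11}$$

*Step 3: decomposing $g$.* Fix an order on $U$, and let $\pi_t(i)$ be the first element of the block of $\Pi_t$ that contains $i$. Put

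$$g_t(i,j)=g(\pi_t(i),\pi_t(j)),\qquad g'(i,j)=g^*(\pi_{t_0}(i),\pi_{t_0}(j)).$$

Then $g'$ is $\ell_1$, and $g_T=g$ on $U$ by (7) and (9). Define $E_{t_0}=g_{t_0}-g'$, and $E_t=g_t-g_{t-1}$ for $t>t_0$. Each $E_t$ depends only on the blocks of $\Pi_t$ and vanishes within a block.

We claim that $|E_t|\le4\eta_t$. For $t=t_0$, this follows from $|g-g^*|\le r$. For $t>t_0$, the points $\pi_t(i)$ and $\pi_{t-1}(i)$ share a block of $\Pi_{t-1}$, so the claim follows from (9) and two applications of (7).

We now have, on $U$,

$$g+128m^3\sum_{t=0}^Ta_t\mathbf 1_{\Pi_t}=g'+128m^3\sum_{t<t_0}a_t\mathbf 1_{\Pi_t}+\sum_{t=t_0}^T\bigl(128m^3a_t\mathbf 1_{\Pi_t}+E_t\bigr).$$

By (11), $128m^3a_t\ge2m\cdot4\eta_t$ for $t\ge t_0$. Hence Lemma 6 shows that the right side is $\ell_1$. Averaging over the finitely many sequences of partitions and using (10) completes the proof. ∎

We can now prove the main result.

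**Theorem 5** *There is a constant $c_1>0$ such that, for infinitely many $n$, some SRFLP instance with $n$ facilities of unit length and nonnegative weights has the following property. For every $m\ge2$, the gap of $\mathcal X_n^{(m)}$ on this instance is at least*

$$c_1\,\frac{\sqrt{\log n}}{m^3(\log\log n)^3}.$$

*In particular, the gap of $\mathcal X_n^\triangle$ on these instances is $\Omega(\sqrt{\log n}/(\log\log n)^3)$, even after all pentagonal and hexagonal inequalities are added.*

**Proof:** Take $w$ and $d$ from Theorem 4. Put $g(i,j)=\|P_i-P_j\|^2$ and $h=h_{\gamma,r}$. The identity

$$g(i,k)-g(j,k)=\langle P_j-P_i,P_k-P_i\rangle-\langle P_i-P_j,P_k-P_j\rangle$$

and property (a) give (7). Property (b) provides the $\ell_1$ semimetric $g^*(i,j)=\|\theta_i-\theta_j\|$. So Lemma 7 applies. Let

$$d':=g+128m^3h=d+(128m^3-8)h.$$

The second expression shows that $d'$ is a semimetric of negative type, and the first shows that it is $m$-locally $\ell_1$. Since $g\ge0$, we also have $d\le d'\le16m^3d$. Therefore $\alpha(w,d')\ge\alpha(w,d)/(16m^3)$.

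Now apply Theorem 3 to $d'$. The instance $I(w)$ does not depend on $m$, and it has $n=N^4$ facilities, so $\log n=4\log N$. This gives the stated bound. The last assertion follows by taking $m=12$. ∎

Thus, for any fixed $\epsilon>0$, the gap on these instances tends to infinity even if all valid inequalities on $(\log n)^{1/6-\epsilon}$ facilities are imposed.

## 5 A Nearly Matching Upper Bound

We follow the plan of Janfaza and Qaempanah [11], who treat unit lengths. They first choose the variables $R_{ij}$ without regard to transitivity, using the Min UnCut algorithm of [1], and then restore transitivity at no cost. We need a version that allows arbitrary lengths and compares the layout with the SDP value.

### 5.1 Restoring Transitivity

A *tournament* is a skew-symmetric $n\times n$ matrix $R$ with off-diagonal entries $\pm1$. Write $R_k$ for its $k$th row, and put

$$F(a):=\sum_{i<j}c_{ij}|a_i-a_j|,\qquad\Phi(R):=\frac12\sum_k\ell_kF(R_k).$$

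Since $R_{kk}=0$, the number $\Phi(R)$ is the value of $z$ at the matrix with entries $R_{ij}R_{kl}$. If $R$ is transitive, it is the cost of the corresponding layout.

For unit lengths, the next lemma is Theorem 1 of [11]. As reported there, Denktaş proved that case independently by repeated pivoting, which is also the method we use. The pivot operation comes from [2].

**Lemma 8** *Every tournament $R$ satisfies $\Phi(R)\ge\mathrm{OPT}$.*

**Proof:** For a facility $j$, let $A_j=\{k:R_{jk}=1\}$ and $B_j=\{k:R_{jk}=-1\}$ be the sets of facilities to its left and right. *Pivoting* at $j$ puts every member of $A_j$ to the left of every member of $B_j$, and changes nothing else. Call the result $R^j$.

Write $\wedge$ and $\vee$ for the entrywise minimum and maximum. The row $R^j_k$ equals $R_k\wedge R_j$ for $k\in A_j$, it equals $R_k\vee R_j$ for $k\in B_j$, and it equals $R_j$ for $k=j$. So for $j\ne k$, the two rows $R^j_k$ and $R^k_j$ are $R_j\wedge R_k$ and $R_j\vee R_k$ in some order. The inequality $F(a\wedge a')+F(a\vee a')\le F(a)+F(a')$ holds term by term. Hence

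$$\sum_j\ell_j\Phi(R^j)=\frac12\sum_{j,k}\ell_j\ell_kF(R^j_k)\le\frac12\sum_{j,k}\ell_j\ell_kF(R_k)=\Bigl(\sum_j\ell_j\Bigr)\Phi(R).$$

The lengths are positive. It follows that if $R$ minimizes $\Phi$, then so does every $R^j$.

Call $k$ *settled* if $R^k=R$. Pivoting at $j$ settles $j$, and it keeps every other settled facility $k$ settled. Indeed, suppose that $j\in A_k$, the other case being symmetric. Then $A_j\subseteq A_k$, and every facility to the left of a member of $A_k$ also lies in $A_k$. So the pivot changes only pairs inside $A_k$.

Starting from a minimizer and pivoting at $1,\dots,n$ in turn, we reach a minimizer in which every facility is settled. Such a tournament is transitive. ∎

### 5.2 Rounding the SDP Solution

We use the following theorem of Chang, Naor and Ren [5]. For every semimetric $\Delta$ of negative type on $K\ge2$ points, there is a Euclidean, and hence $\ell_1$, semimetric $\sigma$ with $\Delta\le\sigma\le O(\sqrt{\log K})\,\Delta$. The sampling step below is in the style of Kleinberg and Tardos [14].

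**Theorem 6** *For arbitrary positive lengths and nonnegative weights, the gap of $\mathcal X_n^\triangle$ is $O(\sqrt{\log n})$.*

**Proof:** Let $X\in\mathcal X_n^\triangle$ be the Gram matrix of unit vectors $v_p$, with $v_{\bar p}=-v_p$. Then $\Delta(p,q)=\|v_p-v_q\|^2/4$ is a semimetric of negative type on the $n(n-1)$ ordered pairs. Choose $\sigma=\sum_S\lambda_S\delta_S$ with $\Delta\le\sigma\le L\Delta$, where $1\le L=O(\sqrt{\log n})$.

Draw an infinite sequence of independent sets $S$, with probabilities proportional to $\lambda_S$. Since $\sigma(p,\bar p)\ge\Delta(p,\bar p)=1$, almost surely some set in the sequence separates $p$ from $\bar p$. Let $R_p=1$ if the first such set contains $p$, and let $R_p=-1$ otherwise. This defines a tournament.

Given $p$ and $q$, consider the first set that separates $p$ from $\bar p$ or $q$ from $\bar q$. The sets with this property have total weight at least 1. If this first set separates neither $p$ from $q$ nor $\bar p$ from $\bar q$, then it determines both $R_p$ and $R_q$, and gives them the same value. Therefore

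$$\Pr[R_p\ne R_q]\le\sigma(p,q)+\sigma(\bar p,\bar q)\le2L\,\Delta(p,q).$$

Taking $p=ki$ and $q=kj$, and summing with the weights $c_{ij}\ell_k$, we obtain $\mathbb E\,\Phi(R)\le2L\,z(X)$. By Lemma 8, $\mathrm{OPT}\le2L\,z(X)$. ∎

Theorems 5 and 6 show that, along an infinite sequence of sizes, the worst-case gap is $(\log n)^{1/2+o(1)}$ both for $\mathcal X_n^\triangle$ and for $\mathcal X_n^{(m)}$ with any fixed $m$. These bounds are asymptotic, so they are consistent with the exactness observed in [4] for up to 30 facilities. They still differ by a factor $O((\log\log n)^3)$. By Theorem 3, any reduction of this factor for uniform sparsest cut carries over to $\mathcal X_n^\triangle$.
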